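# Adaptive hypothesis testing in unknown coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $f$ on the $d$-dimensional torus is observed in white noise of level $\varepsilon$. The hypothesis $f=0$ is tested against alternatives $f=g\circ\varphi$. Here $g$ has a given structure, and $\varphi$ is an unknown diffeomorphism with bounded distortion and bounded Hölder norm of order $\beta>1$. For known $\varphi$, the detection threshold is governed by the number of frequencies available to $g$. We prove that for unknown $\varphi$ this number must be replaced by a variant of the Hausdorff content of dimension $d(\beta-2)/(\beta-1)$. This holds, up to logarithmic factors, for every finite set of frequencies. For anisotropic Nikol'skii classes with $p\ge2$ we obtain the minimax rate up to constants, except at certain critical parameters where a logarithmic gap remains. Unless the class is isotropic, the loss is a power of $\varepsilon$. If the smoothness is unknown too, a single test attains these rates with $\varepsilon$ multiplied by $(\ln\ln\varepsilon^{-2})^{\gamma/4}$, for an explicit $\gamma\in[0,1]$. The exponent $\gamma$ may be fractional, and the factor is unavoidable whenever $\gamma>0$.

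## 1. Introduction

Consider the observation
$$dX(x)=f(x)\,dx+\varepsilon\,dW(x),\qquad x\in\mathbb T^d=\mathbb R^d/\mathbb Z^d,$$
where $dW$ is Gaussian white noise, and the null hypothesis $f=0$. If the Fourier coefficients of $f$ vanish outside a known finite set $\Omega$, the energy $\|f\|^2/\varepsilon^2$ needed for detection is of order $|\Omega|^{1/2}$. Many minimax rates of testing come from this fact; see Ingster and Suslina (2003). For instance, smoothness $s_i$ in the $i$th variable leads to the rate
$$\varepsilon^{4/(4+\Delta_0)},\qquad \Delta_0=\sum_i 1/s_i;$$
see Ingster and Stepanova (2011). Spokoiny (1996) asked for tests that need no such prior knowledge. He showed, for $d=1$, that unknown smoothness has the effect of multiplying $\varepsilon$ by $(\ln\ln\varepsilon^{-2})^{1/4}$. For recent results on multivariate classes, see Kotekal and Gao (2023).

In several dimensions there is more to adapt to than the smoothness exponents. Anisotropy, mixed smoothness, additivity and periodicity all refer to a system of coordinates. A layered medium or a warped texture has such a structure only in curvilinear coordinates, which the statistician does not know. This paper treats those coordinates as a nuisance parameter of Hölder regularity $\beta>1$.

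Two strategies suggest themselves. One can ignore the structure and apply an isotropic test. One can also search a fine net of coordinate systems and pay for the multiplicity. We show that in general both resulting rates are suboptimal by a power of $\varepsilon$. The coordinates should be resolved only to an intermediate accuracy, which may differ between parts of the spectrum. The best choice solves a covering problem for $\Omega$, and no test improves on it by more than a logarithmic factor (Theorem 2.1).

For anisotropic classes with $p\ge2$ and noncritical parameters, the two bounds agree up to constants (Theorem 2.3). The method is precise enough to determine what becomes of Spokoiny's factor. It persists in the isotropic case. Otherwise it either disappears or is replaced by a smaller power of $\ln\ln\varepsilon^{-2}$ (Theorem 2.4).

The closest earlier work is of two kinds. Estimation of composite functions was studied by Juditsky, Lepski and Tsybakov (2009), who regard the inner function as a nuisance parameter, and by Schmidt-Hieber (2020). Detection of a chirp, which is the case of one frequency in dimension one, was studied by Candès, Charlton and Helgason (2008). It led Arias-Castro, Candès, Helgason and Zeitouni (2008) to minimax bounds for detecting a path in a graph. Their lower bound uses the unpredictable paths of Benjamini, Pemantle and Peres (1998) and Häggström and Mossel (1998). Our prior borrows from these papers the idea of adding independent perturbations at all dyadic scales. Its analysis resembles the use of local nondeterminism by Berman (1973).

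Section 2 contains the results, Section 3 describes the tests, and Section 4 gives the proofs.

## 2. Main results

### 2.1. Model and testing problem

We write $\|\cdot\|$ for the $L_2$ norm, $e(t)=\exp(2\pi it)$, and $\hat g(\omega)$ for Fourier coefficients. A *spectrum* is a finite nonempty set $\Omega=-\Omega\subset\mathbb Z^d$. The real trigonometric polynomials with frequencies in $\Omega$ form a space $V(\Omega)$ of dimension $|\Omega|$, with orthogonal projection $P_\Omega$. The minimax risk for an alternative $\mathcal F$ is
$$\mathcal R(\mathcal F)=\inf_T\Big\{\mathbf P_0(T=1)+\sup_{f\in\mathcal F}\mathbf P_f(T=0)\Big\},$$
where the infimum is over all tests.

Let $\beta>1$ and $L\ge2$. The class $\Phi=\Phi_\beta(L)$ of coordinate systems consists of the diffeomorphisms
$$\varphi(x)=\mathbf Ax+h(x),\qquad \mathbf A\in GL_d(\mathbb Z),\quad h\text{ periodic},\quad \|h\|_{C^\beta}\le L,$$
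such that $\varphi$ and $\varphi^{-1}$ are $L$-Lipschitz. For integer $\beta$, the space $C^\beta$ means $C^{\beta-1,1}$.

The ratio $\|g\circ\varphi\|/\|g\|$ lies between $L^{-d/2}$ and $L^{d/2}$. We may therefore measure the distance from the null by $\|g\|$. Throughout,
$$\alpha=\frac{d(\beta-2)}{\beta-1},\qquad\text{so that}\qquad d-\alpha=\frac d{\beta-1}.$$

### 2.2. The detection threshold for an arbitrary spectrum

Divide $\mathbb Z^d$ into the shells $\mathcal A_1=\{|\omega|_\infty\le1\}$ and $\mathcal A_R=\{R/2<|\omega|_\infty\le R\}$, $R=2,4,8,\dots$. Cover $\Omega\cap\mathcal A_R$ by sets of two kinds:

- dyadic cubes of side $b\in[R^{1/\beta},R]$, each at the price $R^d(b/R)^\alpha$;
- single points, each at the price $R^{d/\beta}$.

Let $\mathcal H_R(\Omega)$ be the least total price. Apart from the cutoff on $b$ and the use of points, $R^{-d}\mathcal H_R(\Omega)$ is the dyadic $\alpha$-dimensional Hausdorff content of $R^{-1}(\Omega\cap\mathcal A_R)$. Put
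$$\Lambda(\Omega)^2=\max_{R:\ \Omega\cap\mathcal A_R\ne\emptyset}\Big\{\mathcal H_R(\Omega)+\min\big(R^{2d/\beta},R^d\big)\Big\},\qquad 
\mathcal L(\Omega)=\ln\Big(3+\max_{\omega\in\Omega}|\omega|_\infty\Big).$$

**Theorem 2.1.** *Let $0<\eta<1$. There are $c,C>0$, depending only on $d,\beta,L,\eta$, such that the following holds for every spectrum $\Omega$ and all $\rho,\varepsilon>0$.*

(i) *If $\rho^2/\varepsilon^2\ge C\Lambda(\Omega)\mathcal L(\Omega)^{2+d-\alpha}$, then*
$$\mathcal R\{g\circ\varphi:\ \varphi\in\Phi,\ \|g\|\ge\rho,\ \|P_\Omega g\|\ge\|g\|/2\}\le\eta .$$

(ii) *If $\rho^2/\varepsilon^2\le c\Lambda(\Omega)\mathcal L(\Omega)^{-(d+1)/2}$, then*
$$\mathcal R\{g\circ\varphi:\ \varphi\in\Phi,\ g\in V(\Omega),\ \|g\|=\rho\}\ge1-\eta .$$

The theorem applies to every compact Fourier ellipsoid.

**Corollary 2.2.** *Let $a_\omega=a_{-\omega}\in(0,\infty]$ tend to infinity with $|\omega|$, and suppose that some $a_\omega\le1/\rho$. Consider the alternative*
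$$\Big\{g\circ\varphi:\ \varphi\in\Phi,\ \sum a_\omega^2|\hat g(\omega)|^2\le1,\ \|g\|\ge\rho\Big\}.$$
*Its risk is at most $\eta$ if the condition in* (i) *holds for $\Omega=\{a_\omega\le2/\rho\}$. Its risk is at least $1-\eta$ if the condition in* (ii) *holds for $\Omega=\{a_\omega\le1/\rho\}$.*

Indeed, this alternative is contained in the first set of Theorem 2.1 and contains the second.

*Remark 2.1.* If $\beta\le2$, then $\Lambda(\Omega)^2\asymp R^d$, where $\mathcal A_R$ is the largest shell meeting $\Omega$. Up to logarithms, no restriction on the spectrum is then more useful than a bound on the largest frequency.

*Remark 2.2.* Mixed smoothness corresponds to the hyperbolic cross $\Omega=\{\prod_i(1+|\omega_i|)\le n\}$. Up to logarithms, it has $|\Omega|=n$, whereas $\Lambda(\Omega)^2$ equals $\min\{n^d,\ n^{d/\beta}\max(n,n^{d/\beta})\}$. For the upper estimate, cover by points or by cubes of the largest size. For the lower one, keep only a coordinate axis. So the dimension reappears in the exponent.

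### 2.3. Minimax rate for anisotropic classes

Let $0<s_1\le\dots\le s_d<\infty$ and $a_i=1/s_i$. The ordering is no restriction, since $\varphi$ may permute the variables. Let $k$ be the number of indices with $s_i=s_1$. For $\theta\ge1$ put
$$\Omega_s(\theta)=\{\omega:\ |\omega_i|\le\theta^{a_i},\ i=1,\dots,d\}.$$

Fix $2\le p\le\infty$ and $M>0$. The class $\mathcal N_s$ consists of the functions $g$ with $\|g\|_p\le M$ whose $L_p$ distance from $V(\Omega_s(\theta))$ is at most $M/\theta$ for every $\theta\ge1$. Up to an equivalent norm, it is a ball of the anisotropic space $B^s_{p,\infty}$; see Nikol'skii (1975). The alternative is
$$\mathcal F_s(\rho)=\{g\circ\varphi:\ g\in\mathcal N_s,\ \varphi\in\Phi,\ \|g\|\ge\rho\}.$$

Recall that $\Delta_0=\sum a_i$, and define
$$F(y)=(d-\alpha)(a_1-y)+\sum_{i=1}^d\max(a_i,y),\qquad \Delta_P=\min_{a_1/\beta\le y\le a_1}F(y),$$
$$\Delta_F=\frac{da_1}\beta+\max\Big(\frac{da_1}\beta,\Delta_0\Big),\qquad \Delta=\min(\Delta_P,\Delta_F),\qquad \rho_s(\varepsilon)=\varepsilon^{4/(4+\Delta)} .$$
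The exponents $\Delta_P$ and $\Delta_F$ correspond to a partial and a full search over coordinates. The value $F(a_1)=da_1$ corresponds to the isotropic test.

Call $(s,\beta)$ *critical* if $\alpha\in\{k,\dots,d-1\}$, or if $\beta=2$ and $2\Delta_0<da_1$. This can happen for at most $d$ values of $\beta$.

**Theorem 2.3.** *Let $p\ge2$ and $0<\eta<1$. There are $c,C>0$ such that, for all small $\varepsilon$:*

(i) *$\mathcal R\big(\mathcal F_s(C\rho_s(\varepsilon))\big)\le\eta$.*

(ii) *If $(s,\beta)$ is not critical, then $\mathcal R\big(\mathcal F_s(c\rho_s(\varepsilon))\big)\ge1-\eta$. In the critical case the same holds with $\rho_s\big(\varepsilon(\ln\varepsilon^{-1})^{-(d+1)/4}\big)$ in place of $\rho_s(\varepsilon)$.*

*Remark 2.3.* Take $d=2$, $s=(1,2)$ and $\beta=5$. Known coordinates give $\Delta_0=1.5$. The isotropic test gives $2$, and the full search gives $1.9$. The minimax exponent is $\Delta=1.75$.

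*Remark 2.4.* One has $\Delta>\Delta_0$ unless all the $s_i$ are equal. Estimation behaves differently. If $p=\infty$ and $d<\beta\min(s_1,1)\Delta_0$, the metric entropy of the coordinates is negligible compared with that of $\mathcal N_s$. The usual entropy bound then gives the same rate of estimation as for known $\varphi$.

### 2.4. Adaptive testing

Now let $s,\beta,p,M$ and $L$ be unknown as well. As in Spokoiny (1996), the loss is expressed as a factor multiplying the noise level. Set
$$\gamma=\begin{cases}\Big(1-\dfrac{(\beta-1)(d-k)}d\Big)_+,&\Delta_F>da_1,\\[2mm] 0,&\Delta_F\le da_1,\end{cases}
\qquad t_\varepsilon=(\ln\ln\varepsilon^{-2})^{\gamma/4}.$$
The expression in parentheses equals $(k-\alpha)/(d-\alpha)$.

A *segment* is a set $\mathcal T=\{us^0:\ u_*\le u\le u^*\}$ of smoothness vectors, with $0<u_*<u^*<\infty$. For fixed $\beta$, the exponent $\gamma$ is constant on a segment.

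**Theorem 2.4.** (i) *There is a test $T_\varepsilon$, depending only on $d$ and $\varepsilon$, such that $\mathbf P_0(T_\varepsilon=1)\to0$ and the following holds. For all $\beta>1$, $L\ge2$, $p\ge2$, $M>0$ and every segment $\mathcal T$, there is $C$ with*
$$\sup_{s\in\mathcal T}\ \sup_{f\in\mathcal F_s(C\rho_s(\varepsilon t_\varepsilon))}\mathbf P_f(T_\varepsilon=0)\to0 .$$

(ii) *If $\gamma>0$ on $\mathcal T$, then for some $c>0$*
$$\mathcal R\Big(\bigcup_{s\in\mathcal T}\mathcal F_s\big(c\rho_s(\varepsilon t_\varepsilon)\big)\Big)\to1 .$$

*Remark 2.5.* For isotropic classes $\gamma=1$, which is Spokoiny's factor. For $d=2$, $\beta=2$ and any $s_1<s_2$, the exact factor is $(\ln\ln\varepsilon^{-2})^{1/8}$. If $\gamma=0$ and $(s,\beta)$ is not critical, adaptation to the smoothness costs nothing in rate. The example of Remark 2.3 is of this kind.

### 2.5. Scope of the results

We do not treat $p<2$ or $\beta\le1$. We do not determine the exact logarithmic factor in Theorem 2.1 or in the critical cases of Theorem 2.3. The tests search large families of coordinate systems, and no claim is made about computing them quickly.

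## 3. Test procedure

### 3.1. A library of coordinate systems

**Lemma 3.1.** *There is a countable family $\Psi$ of diffeomorphisms, with penalties $\operatorname{pen}(\psi)\ge0$ satisfying $\sum e^{-\operatorname{pen}(\psi)}\le1$, that has the following property. For all $\beta>1$, $L\ge2$, $\varphi\in\Phi_\beta(L)$ and $0<r\le1$, some $\psi\in\Psi$ satisfies*
$$\operatorname{pen}(\psi)\le Cr^{-d},\qquad \varphi\circ\psi^{-1}=\mathrm{id}+h,\qquad \|h\|_\infty\le r^\beta,\qquad \operatorname{Lip}h\le r^{\beta-1}.$$
*Here $h$ is periodic, $\psi$ and $\psi^{-1}$ are $C$-Lipschitz, and $C=C(d,\beta,L)$.*

The proof is in Section 4.1.

### 3.2. A general test

For $\psi\in\Psi$ and a spectrum $\Gamma$, let $\Pi_{\psi,\Gamma}$ be the orthogonal projection on the space
$$\{|\det D\psi|\cdot(v\circ\psi):\ v\in V(\Gamma)\}.$$
Let $Q_{\psi,\Gamma}=\varepsilon^{-2}\sum_j\big(\int v_j\,dX\big)^2$, where $(v_j)$ is an orthonormal basis of this space. It is a chi-square variable with $|\Gamma|$ degrees of freedom and noncentrality $\varepsilon^{-2}\|\Pi_{\psi,\Gamma}f\|^2$.

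Take a countable family of spectra, with penalties satisfying $\sum e^{-\operatorname{pen}(\Gamma)}\le1$, and a level $\eta$. The test rejects if, for some pair $(\psi,\Gamma)$,
$$Q_{\psi,\Gamma}>|\Gamma|+2\sqrt{|\Gamma|z}+2z,\qquad z=\operatorname{pen}(\psi)+\operatorname{pen}(\Gamma)+\ln(1/\eta).\tag{3.1}$$
This is a multiple test of the type used by Spokoiny (1996) and by Baraud, Huet and Laurent (2003).

A chi-square variable $Q$ with $D$ degrees of freedom and noncentrality $\lambda$ satisfies
$$\mathbf P\big(Q\ge D+\lambda+2\sqrt{(D+2\lambda)z}+2z\big)\le e^{-z},\qquad 
\mathbf P\big(Q\le D+\lambda-2\sqrt{(D+2\lambda)z}\big)\le e^{-z};$$
see Birgé (2001), Lemma 8.1. Hence the test has level at most $\eta$. Its error of the second kind at $f$ is at most $\eta$ if, for some pair,
$$\varepsilon^{-2}\|\Pi_{\psi,\Gamma}f\|^2\ge12\big(\sqrt{|\Gamma|z}+z\big).\tag{3.2}$$

### 3.3. An adaptive test

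The test $T_\varepsilon$ is (3.1) with $\eta=1/\ln\varepsilon^{-2}$ and the family of all *dyadic boxes*
$$\Gamma=\{\omega:\ |\omega_i|\le2^{j_i},\ i\le d\},\qquad \operatorname{pen}(\Gamma)=2\sum_i\ln(j_i+2),\qquad j_i=0,1,\dots$$

*Remark 3.1.* The exponents $\alpha$ and $\gamma$ have a common origin. A penalty $r^{-d}$ buys knowledge of $D\varphi$ to within $r^{\beta-1}$. The remaining error spreads a frequency of size $R$ over a cube of side $b=Rr^{\beta-1}$. Penalty times dimension is then $r^{-d}b^d=R^d(b/R)^\alpha$, the price of the cube.

Adaptation to $s$ already costs a penalty of order $w=\ln\ln\varepsilon^{-2}$. A search with $r=w^{-1/d}$ therefore adds nothing in order. It shrinks the relevant spectrum in $d-k$ directions, which offsets part of the factor $w$.

## 4. Proofs

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $\varepsilon$, on the spectrum, or on the scales involved.

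### 4.1. Upper bounds

*Proof of Lemma 3.1.* Take integers $i,j\ge1$ and $L'\ge2$, and put $\beta'=1+i/j$. Let $\Psi_{ijL'}$ be a smallest subset of $\Phi_{\beta'}(L')$ that approximates every element of this class within $2^{-j\beta'}$ in the uniform norm, by a map with the same linear part.

Only finitely many linear parts occur. The $\delta$-entropy of a $C^{\beta'}$ ball in the uniform norm is at most $C\delta^{-d/\beta'}$ [Kolmogorov and Tikhomirov (1959)]. The constant depends only on $d$, the radius and an upper bound for $\beta'$. Hence $\ln|\Psi_{ijL'}|\le C2^{jd}$. Let $\Psi$ be the disjoint union of these sets, with the penalties
$$\ln|\Psi_{ijL'}|+2\ln\big((i+1)(j+1)L'\big).$$

Given $\beta$ and $L$, fix $L'$ such that $\Phi_\beta(L)\subset\Phi_{\beta'}(L')$ for all $1<\beta'\le\beta$. For $j\ge1/(\beta-1)$ take $i=\lfloor j(\beta-1)\rfloor$. Some $\psi\in\Psi_{ijL'}$ has $\|\varphi-\psi\|_\infty\le2\cdot2^{-j\beta}$. Taylor's formula on cubes of side $2^{-j}$ gives
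$$\|D(\varphi-\psi)\|_\infty\le C\big(2^j\|\varphi-\psi\|_\infty+2^{-j(\beta'-1)}\big)\le C2^{-j(\beta-1)}.$$
Since $h=(\varphi-\psi)\circ\psi^{-1}$, it remains to take $2^{-j}$ of the order of a small multiple of $r$. ∎

The next lemma is a deformation estimate, similar in kind to those of Mallat (2012).

**Lemma 4.1.** *Let $\Omega\subset[-R,R]^d$ and $\Gamma$ be spectra, with $R\ge1$. Let $\varphi\in\Phi$ and $\|P_\Omega g\|\ge\delta\|g\|>0$. Assume one of the following:*

(P) *$1\le b\le R$, $\Gamma\supset(\Omega+[-b,b]^d)\cap\mathbb Z^d$ and $r_*=(b/R)^{1/(\beta-1)}$;*

(F) *$\Gamma\supset\Omega$ and $r_*=R^{-1/\beta}$.*

*Then some $\psi\in\Psi$ satisfies $\operatorname{pen}(\psi)\le C\delta^{\alpha-d}r_*^{-d}$ and $\|\Pi_{\psi,\Gamma}(g\circ\varphi)\|\ge c\delta\|g\|$.*

*Proof.* Apply Lemma 3.1 with $r=(c_*\delta)^{1/(\beta-1)}r_*$, where $c_*$ is a small constant. Put $\tau=\varphi\circ\psi^{-1}=\mathrm{id}+h$ and $g_1=P_\Omega g$. In both cases $\operatorname{Lip}h\le c_*\delta$.

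If $h_0,h_1$ are periodic with Lipschitz constants at most $1/2$, then
$$\|g_1\circ(\mathrm{id}+h_1)-g_1\circ(\mathrm{id}+h_0)\|\le CR\,\|h_1-h_0\|_\infty\|g_1\|.\tag{4.1}$$
To see this, differentiate along $(1-t)h_0+th_1$, change variables, and use $\|\nabla g_1\|\le CR\|g_1\|$.

We claim that some $v\in V(\Gamma)$ has $\|g_1\circ\tau-v\|\le Cc_*\delta\|g_1\|$. In case (F) we have $\|h\|_\infty\le c_*\delta/R$, so $v=g_1$ works by (4.1).

In case (P), let $K_b$ be a Jackson kernel. It is a nonnegative trigonometric polynomial with frequencies in $[-b,b]^d$ and integral one, and $\int|y|K_b(y)\,dy\le C/b$ over $[-\frac12,\frac12]^d$. Set
$$v(x)=\int K_b(x-y)\,g_1(x+h(y))\,dy=\int K_b(y)\,g_1\big(x+h(x-y)\big)\,dy .$$
The first expression shows that $v\in V(\Gamma)$. The second, with (4.1) and $\operatorname{Lip}h\le c_*\delta b/R$, proves the claim.

The Jacobian of $\tau^{-1}$ differs from one by at most $Cc_*\delta$. Therefore, for small $c_*$,
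$$\big\langle g\circ\varphi,\ |\det D\psi|\,(v\circ\psi)\big\rangle=\langle g\circ\tau,v\rangle\ge\|g_1\|^2-Cc_*\delta\|g\|\|g_1\|\ge\tfrac12\|g_1\|^2 .$$
The function $|\det D\psi|\,(v\circ\psi)$ has norm at most $C\|g_1\|$, and the lemma follows. ∎

Suppose that $\Gamma$ belongs to the family used by the test. By (3.2), the error of the second kind at $g\circ\varphi$ is at most $\eta$ as soon as
$$\delta^4\|g\|^4\varepsilon^{-4}\ge C\big(|\Gamma|\bar z+\bar z^2\big),\qquad \bar z=\delta^{\alpha-d}r_*^{-d}+\operatorname{pen}(\Gamma)+\ln(1/\eta).\tag{4.2}$$
In case (P), $r_*^{-d}=(R/b)^{d-\alpha}$. This is at most $b^d$ when $b\ge R^{1/\beta}$.

*Proof of Theorem 2.1(i).* If $\beta>2$, take a cheapest cover in each shell that meets $\Omega$. If $\beta\le2$, use at most $3^d$ cubes of side $R$ instead. In either case the price per shell is at most $C\Lambda^2$.

Group the covering sets by shell and by size. There are $n\le C\mathcal L^2$ groups. Let $\Omega_i$ consist of those $\omega\in\Omega$ in the shell of group $i$ for which $\omega$ or $-\omega$ is covered by that group. For some $i$ we have $\|P_{\Omega_i}g\|\ge\delta\|g\|$, with $\delta=1/(2\sqrt n)$.

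For a group of $m$ cubes of side $b$, use (P) with the smallest admissible $\Gamma_i$. Then $|\Gamma_i|\le Cmb^d$, and
$$|\Gamma_i|r_*^{-d}+r_*^{-2d}\le CmR^d(b/R)^\alpha\le C\Lambda^2 .$$
For a group of $m$ points, which occurs only if $\beta>2$, use (F). The same quantity is at most $2mR^{d/\beta}+R^{2d/\beta}\le C\Lambda^2$.

Give each $\Gamma_i$ the penalty $\ln n$. Then $\bar z\le C\mathcal L^{d-\alpha}r_*^{-d}$, and the hypothesis implies (4.2) at level $\eta/2$. ∎

We shall repeatedly use the identity
$$\rho=c_1\rho_s(\varepsilon t)\quad\Longrightarrow\quad \rho^4\varepsilon^{-4}=c_1^{4+\Delta}\,t^4\rho^{-\Delta}.\tag{4.3}$$

*Proof of Theorem 2.3(i).* Put $\theta=2M/\rho$, $\Omega=\Omega_s(\theta)$ and $R=\theta^{a_1}$. Since $p\ge2$, every $g\in\mathcal N_s$ with $\|g\|\ge\rho$ has $\|P_\Omega g\|\ge\|g\|/2$.

In Lemma 4.1, take for $\Gamma$ the smallest admissible dyadic box. The quantity $|\Gamma|r_*^{-d}+r_*^{-2d}$ is at most $C\theta^{\Delta_F}$ in case (F). It is at most $C\theta^{F(y)}$ in case (P) with $b=\theta^y$ and $a_1/\beta\le y\le a_1$. Use the best of these boxes alone, with penalty zero. Then (4.2) follows from (4.3) with $t=1$ and $c_1$ large. ∎

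*Proof of Theorem 2.4(i).* Keep this notation and put $w=\ln\ln\varepsilon^{-2}$. For $T_\varepsilon$ we have $\bar z\le C(r_*^{-d}+w)$, uniformly on the segment. The function $F$ is convex, and its slope just to the left of $a_1$ is $\alpha-k$.

Suppose that $\gamma=0$. Then $\Delta_F\le da_1$ or $\alpha\ge k$. Hence either $\Delta=\Delta_F$, or $\Delta=F(y)$ for some $y<a_1$. In both cases $r_*^{-d}$ is a positive power of $\theta$ and dominates $w$. The preceding proof applies unchanged.

Suppose that $\gamma>0$. Then $\Delta=da_1$. Use (P) with $b=Rw^{-(\beta-1)/d}$, so that $r_*^{-d}=w$. For small $\varepsilon$ we have $b\ge\theta^{a_i}$ for all $i>k$. Thus
$$|\Gamma|\le CR^kb^{d-k}=CR^dw^{\gamma-1},\qquad |\Gamma|\bar z+\bar z^2\le C\theta^\Delta w^\gamma .$$
Now (4.2) follows from (4.3) with $t=t_\varepsilon$. In both cases the two error probabilities are at most $1/\ln\varepsilon^{-2}$. ∎

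### 4.2. Random coordinates

Let $f,f'$ be independent copies of a random function. If $\varepsilon\sqrt\lambda f\in\mathcal F$ almost surely, the second moment of the mixture likelihood ratio gives
$$\mathcal R(\mathcal F)\ge1-\tfrac12\big(\mathbf E\exp(\lambda\langle f,f'\rangle)-1\big)^{1/2}.\tag{4.4}$$
We construct random coordinates for which this expectation is close to one.

In Sections 4.2 and 4.3, $\mu$ is a symmetric, finitely supported measure of mass at most one on
$$\{\omega\in\mathbb Z^d:\ R/2\le|\omega_1|\le R\}.$$
Put
$$\mu_0=\max_\omega\mu(\omega),\qquad m(b)=b^{-d}\sup_{\zeta\in\mathbb R^d}\mu\big(\zeta+[0,b]^d\big).$$
Changing $b$ by a bounded factor changes $m(b)$ by a bounded factor.

Fix $\varphi'=\mathrm{id}+h'$, with $h'$ smooth and periodic and $\operatorname{Lip}h'\le1/2$. For complex $v\in L_2([0,1)^d)$, extended by zero to $\mathbb R^d$, define
$$N(v)^2=\sum_{\omega'}\mu(\omega')\Big|\int v(x)\,e\big(\omega'\cdot\varphi'(x)\big)\,dx\Big|^2 .$$

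**Lemma 4.2.** *The following bounds hold, with $C=C(d)$.*

(i) *$N(v)^2\le C\mu_0\|v\|^2$.*

(ii) *If $v$ is supported in a cube of side $1/b$, then $N(v)^2\le Cm(b)\|v\|^2$.*

(iii) *For every $v$ and $b>0$, $\ b^{-d}\int_{[-b,b]^d}N\big(v\,e(\zeta\cdot x)\big)^2d\zeta\le Cm(b)\|v\|^2$.*

*Proof.* Part (i) is Parseval's identity on the torus, after a change of variables.

For (ii), the same change of variables on $\mathbb R^d$ writes the integral as $\hat u(-\omega')$. Here $\|u\|\le C\|v\|$, and $u$ is supported in a cube of side $C/b$. Choose a smooth cutoff $\chi$ equal to one on this cube, with $|\hat\chi(\zeta)|\le Cb^{-d}(1+|\zeta|/b)^{-d-1}$. Since $\hat u=\hat\chi*\hat u$, the Cauchy–Schwarz inequality gives $|\hat u|^2\le C|\hat\chi|*|\hat u|^2$. Also $\sum_{\omega'}\mu(\omega')|\hat\chi(\zeta-\omega')|\le Cm(b)$ for every $\zeta$. Plancherel's theorem gives (ii).

For (iii), let $\chi$ be the indicator of $[0,1/(2b)]^d$. Then $|\hat\chi|\ge(\pi b)^{-d}$ on $[-b,b]^d$. Apply Plancherel's theorem to the convolution of $\chi$ with $v\,e(\omega'\cdot\varphi')$, and sum over $\omega'$. The left side of (iii) is then at most
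$$Cb^d\int N\big(v\,\chi(y-\cdot)\big)^2dy .$$
By (ii), this is at most $Cb^dm(b)\|\chi\|^2\|v\|^2\le Cm(b)\|v\|^2$. ∎

Let $\mathcal D_r$ be the partition of $[0,1)^d$ into dyadic cubes of side $r\le1/4$. For $Q\in\mathcal D_r$ with centre $x_Q$, let $2Q$ be the open concentric cube of side $2r$, taken on the torus. Let $\chi_Q$ be a rescaled copy of one fixed smooth function, equal to one on $Q$ and zero outside $2Q$.

Colour $\mathcal D_r$ with $4^d$ colours, according to the position of a cube modulo 4. Distinct cubes of one colour are not adjacent and have no common neighbour.

Fix dyadic numbers $\ell\le r_0\le1/4$. Below, $r$ runs over the dyadic numbers in $[\ell,r_0]$. Take weights $\kappa_r>0$ with $\sum\kappa_r\le1$, and independent vectors $\xi_Q$ uniform on $[-1,1]^d$. Define the periodic random function
$$H(x)=c_0\sum_r\kappa_rr^{\beta-1}\sum_{Q\in\mathcal D_r}\chi_Q(x)\ \xi_Q\cdot(x-x_Q).$$
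The layer of scale $r$ has $C^\beta$ norm at most $Cc_0\kappa_r$. We fix $c_0=c_0(d,\beta)\le1$ so that the $C^\beta$ norm and the Lipschitz constant of $H$ are at most $1/4$. Put
$$b_r=Rr^{\beta-1},\qquad w_0=r_0^{-d},\qquad S=\ell^dm(1/\ell)+\sum_r\kappa_r^{-d}\,r^d\,m(b_r).$$

**Lemma 4.3.** *Let $v_\omega$ be nonrandom functions with $|v_\omega|\le1$. Put*
$$Y_q=\sum_\omega\mu(\omega)\,N\big(\mathbf 1_q\,v_\omega\,e(\omega_1H)\big)^2,\qquad Y=\sum_{q\in\mathcal D_\ell}Y_q .$$
*Then $\mathbf E e^{tY}\le\exp(CtSw_0)$ for $0\le t\le c/S$.*

*Proof.* Fix $q_1,\dots,q_i\in\mathcal D_\ell$, possibly with repetitions. For $q\in\mathcal D_\ell$, call a scale $r$ *free* if the cube $Q\in\mathcal D_r$ containing $q$ has $2Q$ disjoint from all the $q_j$.

Suppose that $r$ is the largest free scale of $q$. The product $Y_{q_1}\cdots Y_{q_i}$ does not depend on $\xi_Q$. On $q$, the vector $\xi_Q$ enters $e(\omega_1H)$ only through a phase that is constant in $x$ and the factor $e(\zeta\cdot x)$, where
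$$\zeta=c_0\kappa_rr^{\beta-1}\omega_1\xi_Q .$$
This vector lies in $[-b_r,b_r]^d$ and has density at most $C\kappa_r^{-d}b_r^{-d}$. By Lemma 4.2(iii), the mean of $Y_q$ over $\xi_Q$ is at most $C\kappa_r^{-d}m(b_r)\ell^d$, whatever the values of the other variables.

We now count the cubes $q$ of each type.

- If the largest free scale is $r<r_0$, then $2r$ is not free. So $q$ lies within distance $Cr$ of some $q_j$, and there are at most $Ci(r/\ell)^d$ such cubes.
- There are at most $w_0(r_0/\ell)^d$ cubes whose largest free scale is $r_0$.
- At most $3^di$ cubes have no free scale. For these, $Y_q\le C\ell^dm(1/\ell)$ by Lemma 4.2(ii).

Summing over $q$ gives
$$\mathbf E\,[Y_{q_1}\cdots Y_{q_i}Y]\le CS\,(w_0+i)\,\mathbf E\,[Y_{q_1}\cdots Y_{q_i}].$$
Hence $\mathbf EY^n\le(CS)^nw_0(w_0+1)\cdots(w_0+n-1)$. The binomial series yields $\mathbf Ee^{tY}\le(1-CtS)^{-w_0}$, which proves the lemma. ∎

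The weights are chosen as follows. If $r^dm(b_r)\le\tau_r$ for all $r$, take $\kappa_r$ proportional to $\tau_r^{1/(d+1)}$, with sum one. Then
$$S\le\ell^dm(1/\ell)+\Big(\sum_r\tau_r^{1/(d+1)}\Big)^{d+1}.\tag{4.5}$$

### 4.3. Two priors

The symbols $\sigma,\sigma_\nu$ denote independent random signs. Suppose that finitely many vectors $x_\nu$ in a Hilbert space satisfy $\|\sum c_\nu x_\nu\|^2\le\Sigma\sum c_\nu^2$ for all real $c_\nu$. Then
$$\mathbf E\exp\Big(t\Big\|\sum\sigma_\nu x_\nu\Big\|^2\Big)\le\exp\Big(2t\sum\|x_\nu\|^2\Big),\qquad0\le t\le\frac1{4\Sigma}.\tag{4.6}$$
Indeed, linearize the square with a standard Gaussian vector and use $\cosh u\le e^{u^2/2}$. This bounds the left side by $\det(I-2t\mathbf G)^{-1/2}$, where $\mathbf G$ is the real Gram matrix.

Below, $C_1=C_1(d,\beta)$ is a large constant. The first prior is intended for large spectra.

**Proposition 4.4.** *Let $g=\sum\sigma_\nu g_\nu$ be a finite sum of real trigonometric polynomials such that, for all complex $v$,*
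$$\sum_\nu|\langle g_\nu,v\rangle|^2\le\sum_\omega\mu(\omega)|\hat v(\omega)|^2.\tag{4.7}$$
*Let $C_1R^{-1/\beta}\le\ell<2C_1R^{-1/\beta}$ and $S'=S+\mu_0\ell^d$. There is a random $\varphi\in\Phi$, independent of $g$, such that $f=g\circ\varphi$ satisfies*
$$\mathbf E\exp(\lambda\langle f,f'\rangle)\le\exp(C\lambda^2S'w_0)\qquad\text{whenever }0\le\lambda\mu_0\le c\text{ and }\lambda^2S'\le c .$$

*Proof. Step 1: the coordinates.* Put $A=2^{d+1}$ and define $J$ by $2^J\ell=1/2$. With independent $U_Q$ uniform on $[0,1]$, set
$$G_j=\frac AR\sum_{Q\in\mathcal D_{2^j\ell}}U_Q\chi_Q,\qquad G=\sum_{0\le j<J}G_j,\qquad \varphi(x)=x+\big(H(x)+G(x)\big)\mathbf e_1 ,$$
where $\mathbf e_1$ is the first basis vector. We have $\|G_j\|_{C^\beta}\le CR^{-1}(2^j\ell)^{-\beta}$. For large $C_1$, it follows that $\varphi\in\Phi$ and $\operatorname{Lip}(\varphi-\mathrm{id})\le1/2$.

Condition on the independent copy $\varphi'$, and let $N$ be the corresponding seminorm.

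*Step 2: the signs.* We have $\langle f,f'\rangle=\sum K_{\nu\nu'}\sigma_\nu\sigma'_{\nu'}$, where $K_{\nu\nu'}=\langle g_\nu\circ\varphi,g_{\nu'}\circ\varphi'\rangle$. By (4.7), the operator norm of $K$ is at most $C\mu_0$. Integrate over $\sigma$, and then over $\sigma'$ using (4.6). The conditional mean of $\exp(\lambda\langle f,f'\rangle)$ is at most $\exp(\lambda^2\sum K_{\nu\nu'}^2)$.

For a family of functions $v=(v_\omega)$, define the Hilbertian seminorm
$$[v]^2=\sum_\omega\mu(\omega)\,N\big(v_\omega\,e(\omega\cdot x+\omega_1H)\big)^2 .$$
Lemma 4.2(i) gives
$$[v]^2\le C\mu_0\max_\omega\|v_\omega\|^2.\tag{4.8}$$
Apply (4.7) in $\nu$ and then in $\nu'$, each time after a change of variables. This gives
$$\sum K_{\nu\nu'}^2\le\sum_\omega\mu(\omega)N\big(e(\omega\cdot\varphi)\big)^2=[Z]^2,\qquad Z_\omega=e(\omega_1G).$$
It remains to bound $\mathbf E\exp(\lambda^2[Z]^2)$.

*Step 3: centring.* We suppress the index $\omega$ and put $Z_j=e(\omega_1G_j)$. Each point $x$ lies in a cube $Q\in\mathcal D_{2^j\ell}$, on which $\chi_Q=1$. Averaging over $U_Q$ shows that $|\mathbf EZ_j(x)|\le1/A$.

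Telescoping gives $Z=\sum_{j\le J}W_j$, where
$$W_j=\Big(\prod_{i<j}\mathbf EZ_i\Big)(Z_j-\mathbf EZ_j)\prod_{j<i<J}Z_i\quad(j<J),\qquad W_J=\prod_{i<J}\mathbf EZ_i .$$
Thus $|W_j|\le2A^{-j}$. In particular $[W_J]^2\le C\mu_0\ell^d$, by (4.8).

For $j<J$, split $W_j$ into $4^d$ parts according to the colours of $\mathcal D_{2^j\ell}$. Give each part the weight $p_j=2^{-j-2}4^{-d}$. Give $W_J$ the remaining weight, which is at least $1/2$. By convexity, it suffices to prove for each $j<J$ and each colour class $\mathcal C$ that
$$\mathbf E\exp\Big(\lambda^2p_j^{-2}\Big[\sum_{Q\in\mathcal C}\mathbf 1_QW_j\Big]^2\Big)\le\exp(C\lambda^2Sw_0).\tag{4.9}$$

*Step 4: localization.* Condition on $H$ and on the $G_i$ with $i>j$. The families $\mathbf 1_QW_j$, $Q\in\mathcal C$, are then independent and centred. By symmetrization, the left side of (4.9) does not decrease when the sum is replaced by $2\sum\sigma_Q\mathbf 1_QW_j$.

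By (4.8), we may use (4.6) with $\Sigma=C\mu_0A^{-2j}2^{jd}\ell^d$ and $t=4\lambda^2p_j^{-2}$. Indeed $4\cdot2^d\le A^2$, so $t\Sigma\le C\lambda^2\mu_0\ell^d\le1/4$. The resulting exponent is
$$2t\sum_{Q\in\mathcal C}[\mathbf 1_QW_j]^2\le C\lambda^24^j2^{jd}\sum_{q\in\mathcal D_\ell}[\mathbf 1_qW_j]^2\le C\lambda^2Y .$$
Here $Y$ is the variable of Lemma 4.3 with $v_\omega=\frac12A^jW_{j,\omega}\,e(\omega\cdot x)$. These functions are independent of $H$. Condition on all the $G_i$ and apply Lemma 4.3 to obtain (4.9). ∎

The second prior uses a fixed function with a short period. It does not require $\lambda\mu_0$ to be small.

**Proposition 4.5.** *Let $g_0$ be real, with $\|g_0\|_\infty\le1$ and $\mu(\omega)=|\hat g_0(\omega)|^2$. Let $U$ be a random vector with $|U|_\infty\le1/B$, such that the variables $e(\omega\cdot U)$, $\omega\in\operatorname{supp}\mu$, are centred and orthogonal. Let $C_1B^{-1/\beta}\le\ell<2C_1B^{-1/\beta}$. There is a random $\varphi\in\Phi$ such that $f=\sigma\,g_0\circ\varphi$ satisfies*
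$$\mathbf E\exp(\lambda\langle f,f'\rangle)\le\exp(C\lambda^2Sw_0)\qquad\text{whenever }0\le\lambda\ell^d\le c\text{ and }\lambda^2S\le c .$$

*Proof.* With independent copies $U_q$ of $U$, put
$$\varphi=\mathrm{id}+H\mathbf e_1+\sum_{q\in\mathcal D_\ell}U_q\chi_q .$$
As before, $\varphi\in\Phi$. The bound $\operatorname{Lip}(\varphi-\mathrm{id})\le1/2$ holds even if some terms of the sum are removed.

Let $I_q=\int_qff'$. By convexity, it suffices to bound $\mathbf E\exp(4^d\lambda\sum_{q\in\mathcal C}I_q)$ for each colour class $\mathcal C$. Let $\tilde\varphi,\tilde\varphi'$ be the maps obtained by removing the terms with $q\in\mathcal C$. For $q\in\mathcal C$,
$$I_q=\sigma\sigma'\sum_{\omega,\omega'}\hat g_0(\omega)\hat g_0(\omega')\,e(\omega\cdot U_q)\,e(\omega'\cdot U_q')\int_qe(\omega\cdot\tilde\varphi+\omega'\cdot\tilde\varphi').$$

Condition on everything except the pairs $(U_q,U'_q)$, $q\in\mathcal C$. The $I_q$ are then independent, centred and bounded by $\ell^d$. The variance of $I_q$ is the quantity $Y_q$ of Lemma 4.3, with $\tilde\varphi'$ in place of $\varphi'$ and $v_\omega=e(\omega\cdot(\tilde\varphi-H\mathbf e_1))$.

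Since $e^u\le1+u+u^2$ for $|u|\le1$, the conditional expectation is at most $\exp(16^d\lambda^2Y)$. The $v_\omega$ do not depend on $H$, so Lemma 4.3 applies. ∎

*A single frequency.* Let $g_0(x)=\cos(2\pi\omega\cdot x)$ with $R/2\le|\omega_1|\le R$. Take $U$ uniform on $[0,1/|\omega_1|]\,\mathbf e_1$, with $B=R/2$ and $r_0=1/4$. Since $m(b)\le b^{-d}$, we can put $\tau_r=R^{-d}r^{d(2-\beta)}$ in (4.5). The sum there is geometric unless $\beta=2$, and it always has at most $C\ln R$ terms.

By (4.4), for large $R$ the risk is at least $1-\eta$ provided that
$$\lambda^2\le c\min(R^{2d/\beta},R^d)\quad(\beta\ne2),\qquad\quad \lambda^2\le cR^d(\ln R)^{-d-1}\quad(\beta=2).\tag{4.10}$$

### 4.4. Proofs of the minimax lower bounds

In this section $r_0=1/4$.

*Proof of Theorem 2.1(ii).* Let $R$ attain the maximum in the definition of $\Lambda$, and write $\mathcal H=\mathcal H_R(\Omega)$. We always have $\mathcal H\le3^dR^d$.

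If $R$ is bounded, so is $\Lambda$, and (4.4) with one fixed signal suffices. If $\mathcal H\le R^{2d/\beta}$, then $\Lambda^2\le C\min(R^{2d/\beta},R^d)$. In that case (4.10) applies to any frequency in $\Omega\cap\mathcal A_R$, after relabelling the axes. So assume that $R$ is large and $\mathcal H>R^{2d/\beta}$. Then $\Lambda^2\le2\mathcal H$.

We use Frostman's construction; see Mattila (1995), Chapter 8. Give each point of $\Omega\cap\mathcal A_R$ the mass $R^{d/\beta}$. Go through the admissible cubes in order of increasing size. Whenever the mass in a cube exceeds its price, scale that mass down to the price.

At the end, no admissible set has mass above its price. Every point lies in an admissible set whose mass equals its price. The maximal such sets form a disjoint cover, so the total mass is at least $\mathcal H$.

One of the $2d$ sets $\{\pm\omega_i>R/2\}$ carries at least the fraction $1/(2d)$ of the mass. Relabel the axes so that $i=1$. Restrict the measure to this set and normalize it to a probability $\tilde\mu$. Its symmetrization $\mu$ satisfies
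$$\mu_0\le CR^{d/\beta}/\mathcal H,\qquad m(b)\le C(R/b)^{d-\alpha}/\mathcal H\quad(R^{1/\beta}\le b\le R).$$

The functions $g_\omega=\tilde\mu(\omega)^{1/2}\cos(2\pi\omega\cdot x)$ satisfy (4.7). Their signed sum $g$ belongs to $V(\Omega)$ and has $\|g\|^2=1/2$. Apply Proposition 4.4 with $\lambda=2\rho^2/\varepsilon^2$.

Since $(R/b_r)^{d-\alpha}=r^{-d}$, we have $r^dm(b_r)\le C/\mathcal H$ at every scale. Also $1/\ell\asymp b_\ell$ and $\mu_0\ell^d\le C/\mathcal H$. Thus (4.5) gives
$$S'\le C(\ln R)^{d+1}/\mathcal H .$$
Finally, $\lambda\mu_0\le C\lambda\mathcal H^{-1/2}$ because $\mathcal H>R^{2d/\beta}$. Under the hypothesis of the theorem, $\lambda\mu_0$ and $\lambda^2S'$ are as small as we wish when $c$ is small. Now use (4.4). ∎

*Proof of Theorem 2.3(ii).* Put
$$\theta=\frac M{2^{d+1}\rho},\qquad \varepsilon\sqrt\lambda=\frac M\theta .\tag{4.11}$$
Suppose that
$$g\in V(\Omega_s(\theta)),\qquad\|g\|_\infty\le1,\qquad\|g\|\ge2^{-d-1}.\tag{4.12}$$
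Then $\varepsilon\sqrt\lambda\,g\circ\varphi\in\mathcal F_s(\rho)$ for every $\varphi\in\Phi$. Indeed, the zero function is a sufficient approximation from $V(\Omega_s(\theta'))$ when $\theta'<\theta$.

By (4.3), it suffices to show that the risk is at least $1-\eta$ when $\lambda^2\le c\theta^\Delta$. In the critical case we may assume that $\lambda^2\le c\theta^\Delta(\ln\theta)^{-d-1}$.

*Case $\Delta_0<da_1/\beta$.* Here $\Delta\le\min(2da_1/\beta,da_1)$. Apply (4.10) with $\omega=R\mathbf e_1$ and $R=\lfloor\theta^{a_1}\rfloor$. If $\beta=2$, this case is critical.

*Case $\Delta_0\ge da_1/\beta$.* Put $n_i=\lfloor\theta^{a_i}/4\rfloor$, $R=4n_1$ and $D=\prod n_i$. Let
$$E_n(y)=n^{-1}\sum_{|j|<n}(1-|j|/n)\,e(jy)$$
be the normalized Fejér kernel. It is nonnegative, and its translates by multiples of $1/n$ sum to one. Define
$$g_\nu(x)=2^{-d/2}\cos(6\pi n_1x_1)\prod_iE_{n_i}(x_i-\nu_i/n_i),\qquad0\le\nu_i<n_i .$$
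The frequencies of these functions lie in the set
$$\Omega'=\{2n_1<|\omega_1|<4n_1,\ \ |\omega_i|<n_i\text{ for }i\ge2\}\subset\Omega_s(\theta).$$
The discrete Parseval identity and the bounds $\frac12\le y^2+(1-y)^2\le1$ on $[0,1]$ give
$$\frac{2^{-2d-1}}D\sum c_\nu^2\le\Big\|\sum c_\nu g_\nu\Big\|^2\le\frac{2^{-d-1}}D\sum c_\nu^2 .$$
Hence $g=\sum\sigma_\nu g_\nu$ satisfies (4.12), and (4.7) holds with $\mu=2^{-d-1}D^{-1}\mathbf 1_{\Omega'}$.

For $b\ge1$ we have $m(b)\le C/\prod_i\max(n_i,b)$. We can therefore take
$$\tau_r=C\,r^dR^{-k}\prod_{i>k}\max(n_i,b_r)^{-1}.\tag{4.13}$$
Writing $b_r\asymp\theta^y$ gives $\tau_r\asymp\theta^{-F(y)}$. Thus $\max_r\tau_r\le C\theta^{-\Delta_P}$.

As a function of $\ln r$, $\ln\tau_r$ is concave and piecewise linear. Its slopes are among the numbers $d-(\beta-1)j$, $0\le j\le d-k$. None of them is zero unless $\alpha\in\{k,\dots,d-1\}$. In the noncritical case, $\tau_r$ therefore decays geometrically away from its maximum, and (4.5) gives $S\le C\theta^{-\Delta_P}$. In the critical case there is an extra factor $C(\ln\theta)^{d+1}$.

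It remains to check the conditions on $\mu_0$. We have $\mu_0\ell^d\le C\theta^{-\Delta_F}$. Also $\mu_0^2\le C\theta^{-2\Delta_0}\le C\theta^{-\Delta_F}$. Proposition 4.4 and (4.4) complete the proof. ∎

### 4.5. Proof of Theorem 2.4(ii)

Since $\gamma>0$, we have $\Delta=da_1<\Delta_F$. Put $w=\ln\ln\varepsilon^{-2}$ and choose a dyadic $r_0$ with $w_0=r_0^{-d}\asymp w$.

For $s\in\mathcal T$, let $\rho=c_1\rho_s(\varepsilon t_\varepsilon)$ with $c_1\le1$, and define $\theta$ and $\lambda$ by (4.11). The priors below have $R\asymp\theta^{a_1}$. By (4.3),
$$\lambda^2\le Cc_1^4\,w^\gamma R^d.\tag{4.14}$$
All the estimates that follow are uniform on $\mathcal T$.

*Step 1: a prior for each $s$.* We construct a symmetric prior such that, for small $c_1$ and then small $\varepsilon$,
$$\mathbf E\exp(2\lambda\langle f,f'\rangle)\le\exp(Cc_1^4w).\tag{4.15}$$

Let $\beta\ge2$. The inequality $\Delta_F>da_1$ forces $\Delta_0>da_1/2\ge da_1/\beta$. Use the Fejér prior of Section 4.4, with the present $r_0$. By (4.13), $r^dm(b_r)\le CR^{-d}r^{d\gamma}$. Using this bound in (4.5) gives $S\le CR^{-d}w^{-\gamma}$. Moreover $\lambda\mu_0\to0$ and $\mu_0\ell^d=o(R^{-d}w^{-1})$. Proposition 4.4 yields (4.15).

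Let $\beta<2$. Since $w_0$ is a power of two, there is a Rudin–Shapiro polynomial
$$P(y)=\sum_{0\le j<w_0}\pm e(jy),\qquad |P|\le\sqrt{2w_0};$$
see Rudin (1959). Put $B=\lfloor\theta^{a_1}/(2w_0)\rfloor$, $R=2w_0B$ and
$$g_0(x)=(2w_0)^{-k/2}\operatorname{Re}\Big\{e(Rx_1/2)\prod_{i\le k}P(Bx_i)\Big\}.$$
This function satisfies (4.12). Its frequencies lie in $B\mathbb Z^d$ and have $R/2\le|\omega_1|\le R$. So Proposition 4.5 applies with $U$ uniform on $[0,1/B]^d$.

Here $m(b)\le Cb^{-d}\big((b/R)^k+w_0^{-k}\big)$. Hence
$$r^dm(b_r)\le CR^{-d}\big(r^{d\gamma}+w_0^{-k}r^{d(2-\beta)}\big)\le CR^{-d}w^{-\gamma}(r/r_0)^{d(2-\beta)},$$
where we used $2-\beta\le\gamma\le1$. Also
$$\ell^dm(1/\ell)\le\ell^{2d}\le w^CR^{-2d/\beta}=o(R^{-d}w^{-1}).$$
Thus $S\le CR^{-d}w^{-\gamma}$ and $\lambda\ell^d\to0$, and (4.15) follows again.

In both constructions the weights decrease geometrically as $r$ decreases from $r_0$. In particular $\kappa_{r_0}\ge c$.

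*Step 2: a covariance bound.* For each fixed real $v$, both priors satisfy
$$\mathbf E\langle f,v\rangle^2\le w^CR^{-d}\|v\|^2.\tag{4.16}$$
To prove this, first bound the left side by $w^C\max_\omega\mathbf E|\int v\,e(\omega\cdot\varphi)|^2$, where $\omega$ runs over the support of $\mu$. For the first prior this follows from (4.7). For the second it follows from the Cauchy–Schwarz inequality, since $g_0$ has $2w_0^k$ frequencies.

Next, split the integral over the $w_0$ cubes $Q\in\mathcal D_{r_0}$ and average each piece over its own $\xi_Q$. Plancherel's theorem gives
$$\mathbf E\Big|\int v\,e(\omega\cdot\varphi)\Big|^2\le w_0\sum_QC\kappa_{r_0}^{-d}b_{r_0}^{-d}\|v\mathbf 1_Q\|^2\le w^CR^{-d}\|v\|^2 .$$

*Step 3: mixing over $s$.* Take $n=\lceil(\ln\varepsilon^{-2})^{1/2}\rceil$ equally spaced values $u_1<\dots<u_n$ in $[u_*,u^*]$, including the endpoints. Let $f_i,\lambda_i,R_i$ correspond to $s=u_is^0$. Then
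$$\ln R_i=\frac4{4u_is_1^0+d}\,\ln\frac1{\varepsilon t_\varepsilon}+O(1).$$
Hence $R_j/R_i\le e^{-cn}$ for $i<j$.

Let $f_j'$ be independent copies, and put $X_{ij}=\sqrt{\lambda_i\lambda_j}\,\langle f_i,f'_j\rangle$. These variables are symmetric. The likelihood ratio of the uniform mixture of the $n$ priors has second moment
$$n^{-2}\sum_{i,j}\mathbf E\cosh X_{ij}$$
under the null.

Since $n\ge e^{w/2}$, we can fix $c_1$ so that the right side of (4.15) is at most $n^{1/2}$. The quantity $\mathbf E\cosh2X_{ij}$ is the inner product in $L_2(\mathbf P_0)$ of the likelihood ratios of the $i$th and $j$th priors, with amplitudes multiplied by $\sqrt2$. By the Cauchy–Schwarz inequality, it is at most $n^{1/2}$ for all $i,j$.

The diagonal terms therefore contribute at most $n^{-1/2}$. For $i<j$, (4.14) and (4.16) give
$$\mathbf EX_{ij}^2\le w^C(R_j/R_i)^{d/2}\le w^Ce^{-cn}.$$
Using $\cosh u-1\le|u|\,(\cosh2u)^{1/2}$, we obtain
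$$\mathbf E\cosh X_{ij}-1\le\big(\mathbf EX_{ij}^2\big)^{1/2}\,n^{1/4}\to0,$$
uniformly in $i\ne j$. The second moment of the likelihood ratio thus tends to one, and so does the risk. ∎
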